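\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Interbank Lending Games via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the interbank lending game of Tong, de Keijzer, Wang and Ventre, lenders divide their budgets among borrowers whose interest rates fall linearly with supply from a common maximum. Those authors proved that the game has a unique pure Nash equilibrium and gave a formula for it. We give a short proof of this theorem for all instances of their model. The proof rests on one identity for the gain of a lender who moves a fraction of the way towards its proposed equilibrium strategy. Moving all the way proves that the proposed profile is an equilibrium, and moving halfway proves that there is no other. No potential function, derivative or Lagrange multiplier is needed. The same identity also gives short proofs that the eager, randomised and continuous-time best-response dynamics converge, at geometric rates that do not depend on the budgets, the demands or the interest rates.
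\end{abstract}

\section{Introduction}
Banks with spare cash lend it to banks that are short of it, at rates that respond to supply and are steered by a corridor set by the central bank. Tong, de Keijzer, Wang and Ventre \cite{TKWV} model this market as a game among the lenders. Their main theorem \cite[Theorems 3.3 and 3.4]{TKWV} says that the game has exactly one pure Nash equilibrium and describes it. The lenders with small budgets lend everything, the others all lend one common amount, and every lender divides its loans in proportion to the borrowers' demands.

Their proof constructs an exact potential, shows that it attains a maximum and is strictly concave, identifies the equilibria with its maximisers, and verifies the Karush--Kuhn--Tucker (KKT) conditions for explicit multipliers. The calculations occupy three appendices. In this work, we replace these steps with the expansion of one inner product.

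\subsection{Our Contributions}
In Section \ref{sec:prelim}, we recall the model and write each utility as an inner product. In Section \ref{sec:eq}, we describe the equilibrium by a single number, the total unmet demand, and prove our identity (Lemma \ref{lem:identity}). Existence and uniqueness follow by substituting two values of its parameter (Theorem \ref{thm:main}). This argument starts from the definition of a Nash equilibrium, and its only analytic ingredient is the intermediate value theorem for a piecewise linear function of one variable. We then read off the formula, the common interest rate and the algorithm of \cite{TKWV}.

Section \ref{sec:dyn} is not needed for the main theorem. There we show that the halfway deviations used for uniqueness also prove the convergence theorems for best-response dynamics \cite[Theorems 4.1, 4.4 and 4.8]{TKWV}. They replace the gradient and Hessian estimates of \cite{TKWV} and yield explicit rates.

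\subsection{Related Work}
The model, the equilibrium formula, the algorithm and the three convergence statements are due to Tong et al.\ \cite{TKWV}. Their game is a multi-market Cournot game with capacity constraints. For such games with linear demand, Laye and Laye \cite{LL} proved uniqueness by passing to a convex optimisation problem, and Caldentey and Haugh \cite{CH} characterised the equilibrium through augmented and cutoff budgets. Potentials for linear Cournot games appear in Monderer and Shapley \cite{MS}. For the closely related atomic splittable congestion games, uniqueness theorems were proved by Orda et al.\ \cite{ORS}, by Altman et al.\ \cite{ABJS}, where proportional equilibrium flows also occur, and recently by Harks \cite{Harks}. These works allow more general prices or costs, whereas we use the particular form of the lending game.

Our argument draws on three classical ideas. Reducing a Cournot equilibrium to a monotone scalar equation is the method of Szidarovszky and Yakowitz \cite{SY}. Adding up the players' gains from unilateral deviations goes back to Nikaid\^o and Isoda \cite{NI}. The sum of squares that we obtain expresses the diagonal strict concavity of Rosen \cite{Rosen}. The usual way to combine these ideas is to derive first-order conditions, show that they are sufficient, verify them at a candidate, and compare them at two equilibria. Lemma \ref{lem:identity} is an exact finite-difference form of this reasoning, in which one calculation does all of this work.

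For the dynamics, comparing an optimal block update with a step towards the optimum is a standard device in coordinate descent; see Richt\'arik and Tak\'a\v{c} \cite{RT}. Ghosh \cite[Proposition 2.1]{Ghosh} proves exponential convergence of continuous-time best-response dynamics on polytopes, for quadratic potentials that are strongly concave in each player's action. Geometric convergence is therefore not a new phenomenon. What Section \ref{sec:dyn} adds is a short derivation with explicit constants for lending games.

\section{Preliminaries}\label{sec:prelim}
This section recalls the model of \cite{TKWV} and fixes our notation.

\subsection{Lending Games}
A \emph{lending game} $G$ has lenders $L=\{1,\dots,m\}$ with budgets $c_i>0$, borrowers $B=\{1,\dots,n\}$ with demands $d_j>0$, and two rates $0<r_{\min}<r_{\max}$. We write
\[
\Delta=r_{\max}-r_{\min},\qquad d=(d_1,\dots,d_n),\qquad D=\sum_{j\in B}d_j,\qquad q=d/D .
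\]

\textbf{Strategies.} Lender $i$ picks a vector of loans from the convex set
$S_i=\{s_i\in\mathbb{R}^n_{\ge0}:\sum_j s_{ij}\le c_i\}$. A profile is an element $\bs$ of $\bS=S_1\times\dots\times S_m$, and $(z,\bs_{-i})$ denotes $\bs$ with $s_i$ replaced by $z$.

\textbf{Utility.} Borrower $j$ pays the rate $r_j(\bs)=r_{\max}-\Delta\sum_k s_{kj}/d_j$, and lender $i$ has utility $u_i(\bs)=\sum_j(r_j(\bs)-r_{\min})s_{ij}$. We equip $\mathbb{R}^n$ with the inner product $\ip{y}{z}=\Delta\sum_j y_jz_j/d_j$ and its norm $\|\cdot\|$. Then
\begin{equation}\label{eq:utility}
u_i(\bs)=\Big\langle s_i,\ d-\sum_{k\in L}s_k\Big\rangle .
\end{equation}

\subsection{Pure Nash Equilibria and Potential Games}
A profile $\bs$ is a \emph{pure Nash equilibrium} if $u_i(z,\bs_{-i})\le u_i(\bs)$ for all $i\in L$ and $z\in S_i$. A function $\Phi$ on $\bS$ is an \emph{exact potential} if, for each $i$, the difference $\Phi-u_i$ does not depend on $s_i$. In our notation, the potential of \cite{TKWV} is $\Phi(\bs)=\sum_k\ip{s_k}{d}-\sum_{\ell\le k}\ip{s_k}{s_\ell}$. It is exact because its terms containing $s_i$ add up to \eqref{eq:utility}. We use $\Phi$ only to relate our statements to those of \cite{TKWV}.

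\section{Equilibrium Analysis}\label{sec:eq}
We first prove that an explicit profile is the only equilibrium, and then put it in the form given in \cite{TKWV}.

\subsection{Existence and Uniqueness}
The function $f(t)=t+\sum_{i}\min\{c_i,t\}$ is continuous and strictly increasing, with $f(0)=0$ and $f(D)>D$. Let $\tau>0$ be the unique solution of $f(\tau)=D$, and define
\begin{equation}\label{eq:star}
x_i=\min\{c_i,\tau\},\qquad s_i^*=x_i\,q\qquad(i\in L).
\end{equation}
Lender $i$ lends $x_i\le c_i$ in total, so $\bs^*\in\bS$. The equation $f(\tau)=D$ says that the vector of unmet demands is
\begin{equation}\label{eq:unmet}
d-\sum_{k\in L}s_k^*=\tau q .
\end{equation}
For an arbitrary profile $\bs\in\bS$, write
\[
h_i=s_i-s_i^*,\qquad H=\sum_{k\in L}h_k,\qquad \lambda_i=(x_i-\tau)\ip{h_i}{q}.
\]
For $\theta\in[0,1]$, the strategy $s_i-\theta h_i$ lies between $s_i$ and $s_i^*$, and so belongs to $S_i$.

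\begin{lemma}\label{lem:identity}
For all $\bs\in\bS$, $i\in L$ and $\theta\in[0,1]$, we have $\lambda_i\ge0$ and
\begin{equation}\label{eq:identity}
u_i(s_i-\theta h_i,\bs_{-i})-u_i(\bs)=\theta\Big(\lambda_i+\ip{h_i}{H}+(1-\theta)\|h_i\|^2\Big).
\end{equation}
\end{lemma}
\begin{proof}
If $x_i=\tau$, then $\lambda_i=0$. Otherwise $x_i=c_i<\tau$ and $\ip{h_i}{q}=\frac{\Delta}{D}\big(\sum_j s_{ij}-c_i\big)\le0$, so $\lambda_i\ge0$.

Let $w=d-\sum_k s_k$, which equals $\tau q-H$ by \eqref{eq:unmet}. By \eqref{eq:utility}, the left-hand side of \eqref{eq:identity} is
\[
\ip{s_i-\theta h_i}{w+\theta h_i}-\ip{s_i}{w}=\theta\,\ip{h_i}{s_i-w-\theta h_i}.
\]
Substituting $s_i-w=(x_i-\tau)q+H+h_i$ gives the right-hand side.
\end{proof}

\begin{theorem}\label{thm:main}
In every lending game, $\bs^*$ is the unique pure Nash equilibrium.
\end{theorem}
\begin{proof}
Suppose that $\bs$ differs from $\bs^*$ only in the strategy of lender $i$. Then $H=h_i$, and \eqref{eq:identity} with $\theta=1$ gives $u_i(\bs^*)-u_i(\bs)=\lambda_i+\|h_i\|^2\ge0$. Hence $\bs^*$ is an equilibrium.

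Now let $\bs$ be any profile. Summing \eqref{eq:identity} over the lenders with $\theta=\frac12$ gives
\begin{equation}\label{eq:half}
\sum_{i\in L}\Big(u_i\big(s_i-\tfrac12h_i,\bs_{-i}\big)-u_i(\bs)\Big)
=\frac12\sum_{i\in L}\lambda_i+\frac12\|H\|^2+\frac14\sum_{i\in L}\|h_i\|^2 .
\end{equation}
If $\bs\ne\bs^*$, the right-hand side is positive. Some lender then gains by moving halfway to $s_i^*$, so $\bs$ is not an equilibrium.
\end{proof}

\subsection{Characterising the Equilibrium}
Order the lenders so that $c_1\le\dots\le c_m$, and put $c_{m+1}=\infty$ and $C_k=\sum_{\ell\le k}c_\ell$. Following \cite{TKWV}, let $\bar m$ be the least $k\in\{0,\dots,m\}$ such that
\begin{equation}\label{eq:mbar}
c_{k+1}>\frac{D-C_k}{m-k+1}.
\end{equation}

\begin{theorem}\label{thm:formula}
We have $\tau=(D-C_{\bar m})/(m-\bar m+1)$, and the equilibrium is
\begin{equation}\label{eq:formula}
s^*_{ij}=\begin{cases}
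\dfrac{c_i}{D}\,d_j & \text{if } i\le\bar m,\\[2ex]
\dfrac{1}{m-\bar m+1}\Big(1-\dfrac{C_{\bar m}}{D}\Big)d_j & \text{if } i>\bar m .
\end{cases}
\end{equation}
At this equilibrium, every borrower pays the rate $r_{\min}+\Delta\tau/D$.
\end{theorem}
\begin{proof}
For $k<m$ we have $f(c_{k+1})=C_k+(m-k+1)c_{k+1}$. So \eqref{eq:mbar} says that $f(c_{k+1})>D$, that is, $c_{k+1}>\tau$. Hence $x_i=c_i$ for $i\le\bar m$ and $x_i=\tau$ for $i>\bar m$. The equation $f(\tau)=D$ now reads $C_{\bar m}+(m-\bar m+1)\tau=D$, and \eqref{eq:star} becomes \eqref{eq:formula}. The rate follows from \eqref{eq:unmet}.
\end{proof}

\begin{remark}
Theorem 3.4 of \cite{TKWV} also lists KKT multipliers for maximising $\Phi$ over $\bS$. In our notation, they are $\mu_i=\Delta(\tau-x_i)/D$ for the budget constraints and $0$ for the sign constraints. This part of the statement is immediate as well. We have $\mu_i\ge0$, and $\mu_i>0$ forces $\sum_js^*_{ij}=c_i$. Finally, \eqref{eq:unmet} gives stationarity:
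\[
\frac{\partial\Phi}{\partial s_{ij}}(\bs^*)=\frac{\partial u_i}{\partial s_{ij}}(\bs^*)=\frac{\Delta}{d_j}\Big(d_j-\sum_k s^*_{kj}-s^*_{ij}\Big)=\mu_i .
\]
\end{remark}

\subsection{Algorithm}
The formula gives the algorithm of \cite[Theorem 3.6]{TKWV}.

\begin{corollary}
The equilibrium can be computed in strongly polynomial time, with $O(mn+m\log m)$ arithmetic operations and comparisons.
\end{corollary}
\begin{proof}
Sort the budgets in $O(m\log m)$ steps. Compute $D$, the sums $C_k$ and the index $\bar m$ in $O(m+n)$ steps. Output \eqref{eq:formula}, in the original order of the lenders, in $O(mn)$ steps. Each number is obtained from sums of inputs and integers at most $m+1$ by a bounded number of operations, so it has polynomial length when the inputs are rational.
\end{proof}

\section{Dynamics Analysis}\label{sec:dyn}
Equation \eqref{eq:half} measures how much the lenders can gain away from the equilibrium. We now turn it into rates of convergence.

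\textbf{Best responses.} By \eqref{eq:utility}, $u_i(z,\bs_{-i})=\|b_i\|^2-\|z-b_i\|^2$, where $b_i=\frac12(d-\sum_{k\ne i}s_k)$. So lender $i$ has a unique best response $\hat s_i$ to $\bs$, namely the point of $S_i$ nearest to $b_i$. Let $\rho_i(\bs)=u_i(\hat s_i,\bs_{-i})-u_i(\bs)\ge0$ be its gain. We measure progress by
\begin{equation}\label{eq:V}
V(\bs)=\sum_{i\in L}\lambda_i+\frac12\|H\|^2+\frac12\sum_{i\in L}\|h_i\|^2 .
\end{equation}
This is a convex quadratic function, since $\lambda_i$, $h_i$ and $H$ are affine in $\bs$. On $\bS$ we have $\sum_i\|s_i-s_i^*\|^2\le2V(\bs)$, so $V(\bs^t)\to0$ implies $\bs^t\to\bs^*$.

\begin{lemma}\label{lem:progress}
The function $-V$ is an exact potential, and every $\bs\in\bS$ satisfies
\begin{equation}\label{eq:gap}
\sum_{i\in L}\rho_i(\bs)\ge\tfrac12V(\bs).
\end{equation}
Moreover, if $s_i'=s_i+\alpha_i(\hat s_i-s_i)$ for all $i$, where $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$, then
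\begin{equation}\label{eq:step}
V(\bs')\le V(\bs)-\sum_{i\in L}\alpha_i\rho_i(\bs).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:V}, and then \eqref{eq:identity} with $\theta=1$,
\begin{align*}
V(\bs)-V(s_i^*,\bs_{-i})&=\lambda_i+\tfrac12\big(\|H\|^2-\|H-h_i\|^2+\|h_i\|^2\big)\\
&=\lambda_i+\ip{h_i}{H}=u_i(s_i^*,\bs_{-i})-u_i(\bs).
\end{align*}
So $V+u_i$ does not depend on $s_i$, which is the first claim. The left-hand side of \eqref{eq:half} is at most $\sum_i\rho_i(\bs)$ and its right-hand side is at least $V(\bs)/2$, which gives \eqref{eq:gap}. Finally,
\[
\bs'=\Big(1-\sum_i\alpha_i\Big)\bs+\sum_i\alpha_i\,(\hat s_i,\bs_{-i}),
\]
and $V(\hat s_i,\bs_{-i})=V(\bs)-\rho_i(\bs)$ by the first claim. Convexity of $V$ gives \eqref{eq:step}.
\end{proof}

Two exact potentials differ by a constant, so $V=\Phi(\bs^*)-\Phi$. Thus \eqref{eq:V} is the Lyapunov function of \cite{TKWV}, written as a sum of non-negative terms.

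\subsection{Discrete-Time Dynamics}
Fix a step-size $\alpha\in(0,1]$ and any initial profile $\bs^0\in\bS$. A lender who \emph{updates} at time $t$ plays $s_i^{t+1}=s_i^t+\alpha(\hat s_i^t-s_i^t)$, and the others keep their strategies.

\subsubsection{Asynchronous Updates}
Here one lender updates at each step. In the \emph{eager} dynamics, it is a lender with the largest gain $\rho_i(\bs^t)$.\footnote{This is the rule described in words in \cite{TKWV} and used in the proof there. The formula accompanying that description omits the subtraction of the current utility.} In the \emph{randomised} dynamics, each lender is chosen with probability at least $p_{\min}>0$, conditionally on the past.

\begin{theorem}
The eager dynamics satisfies $V(\bs^t)\le(1-\frac{\alpha}{2m})^tV(\bs^0)$ and converges to $\bs^*$. The randomised dynamics satisfies $\mathbb{E}[V(\bs^t)]\le(1-\frac{\alpha p_{\min}}{2})^tV(\bs^0)$ and converges to $\bs^*$ almost surely.
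\end{theorem}
\begin{proof}
By \eqref{eq:step}, an update by lender $i$ lowers $V$ by at least $\alpha\rho_i(\bs^t)$. By \eqref{eq:gap}, the gain of the eager lender is at least $V(\bs^t)/(2m)$, and the conditional expectation of the gain of the random lender is at least $p_{\min}V(\bs^t)/2$. Both bounds follow by induction. In the randomised case, $V(\bs^t)$ is non-increasing along every trajectory. Its limit is non-negative and has expectation zero, so it is zero almost surely.
\end{proof}

\subsubsection{Synchronous Updates}
If all lenders update at once and $\alpha\le1/m$, then \eqref{eq:gap} and \eqref{eq:step} give
\begin{equation}\label{eq:sync}
V\big(\bs+\alpha(\hat{\bs}-\bs)\big)\le\Big(1-\frac\alpha2\Big)V(\bs),\qquad\text{where }\hat{\bs}=(\hat s_i)_{i\in L}.
\end{equation}
So this dynamics also converges to $\bs^*$.

The synchronous process studied in \cite{TKWV} is a different one, which follows the pseudo-gradient $g=(\nabla_{s_i}u_i)_{i\in L}$. Its convergence for suitable step-sizes is deduced there from a theorem of Rosen \cite[Theorem 10]{Rosen}. We do not reprove or use Rosen's theorem, but its hypothesis \cite[Proposition 4.7]{TKWV} can be read off from \eqref{eq:V}.

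\begin{proposition}
The Jacobian of $g$ is symmetric and negative definite.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:progress}, $g=-\nabla V$. The Hessian of $V$ is the matrix of the positive definite quadratic form $(h_1,\dots,h_m)\mapsto\|\sum_ih_i\|^2+\sum_i\|h_i\|^2$.
\end{proof}

\subsection{Continuous-Time Dynamics}
The continuous-time best-response dynamics is the differential equation $d\bs^t/dt=\hat{\bs}^t-\bs^t$.

\begin{theorem}
For every $\bs^0\in\bS$, this equation has a unique solution on $[0,\infty)$. The solution stays in $\bS$, satisfies $V(\bs^t)\le e^{-t/2}V(\bs^0)$, and converges to $\bs^*$.
\end{theorem}
\begin{proof}
The nearest-point map onto a non-empty closed convex set is $1$-Lipschitz. Our description of $\hat s_i$ therefore extends $\bs\mapsto\hat{\bs}$ to a Lipschitz map from $\mathbb{R}^{mn}$ to $\bS$, and the Picard--Lindel\"of theorem gives a unique global solution. It stays in $\bS$ because $\bs^t=e^{-t}\bs^0+\int_0^te^{v-t}\,\hat{\bs}^v\,dv$ is a weighted average of points of $\bS$. Subtracting $V(\bs)$ in \eqref{eq:sync}, dividing by $\alpha$ and letting $\alpha\downarrow0$ gives $\frac{d}{dt}V(\bs^t)\le-\frac12V(\bs^t)$. Hence $e^{t/2}V(\bs^t)$ is non-increasing.
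\end{proof}

\section{Conclusion}
At any profile of a lending game other than $\bs^*$, some lender gains by moving halfway to its strategy in $\bs^*$. The identity that shows this also proves that $\bs^*$ is an equilibrium and bounds the speed of best-response dynamics. The proportional form of $\bs^*$ relies on two features of the model: all borrowers share one corridor, and every lender can lend to every borrower. We make no claim for variants without these features.

\begin{thebibliography}{99}

\bibitem{ABJS}
E.~Altman, T.~Ba\c{s}ar, T.~Jim\'enez and N.~Shimkin.
Competitive routing in networks with polynomial costs.
\emph{IEEE Transactions on Automatic Control} 47 (2002), 92--96.

\bibitem{CH}
R.~Caldentey and M.~Haugh.
Multi-market Cournot equilibria with heterogeneous resource-constrained firms.
Accepted manuscript, Spiral repository, Imperial College London.

\bibitem{Ghosh}
A.~Ghosh.
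Continuous best-response dynamics in concave games.
arXiv:2612.39751, 2026.

\bibitem{Harks}
T.~Harks.
Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games.
arXiv:2611.25757, 2026.

\bibitem{LL}
J.~Laye and M.~Laye.
Uniqueness and characterization of capacity constrained Cournot--Nash equilibrium.
\emph{Operations Research Letters} 36 (2008), 168--172.

\bibitem{MS}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior} 14 (1996), 124--143.

\bibitem{NI}
H.~Nikaid\^o and K.~Isoda.
Note on non-cooperative convex games.
\emph{Pacific Journal of Mathematics} 5 (1955), 807--815.

\bibitem{ORS}
A.~Orda, R.~Rom and N.~Shimkin.
Competitive routing in multiuser communication networks.
\emph{IEEE/ACM Transactions on Networking} 1 (1993), 510--521.

\bibitem{RT}
P.~Richt\'arik and M.~Tak\'a\v{c}.
Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function.
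\emph{Mathematical Programming} 144 (2014), 1--38. arXiv:1107.2848.

\bibitem{Rosen}
J.~B. Rosen.
Existence and uniqueness of equilibrium points for concave $n$-person games.
\emph{Econometrica} 33 (1965), 520--534.

\bibitem{SY}
F.~Szidarovszky and S.~Yakowitz.
A new proof of the existence and uniqueness of the Cournot equilibrium.
\emph{International Economic Review} 18 (1977), 787--789.

\bibitem{TKWV}
J.~Tong, B.~de Keijzer, H.~Wang and C.~Ventre.
Interbank lending games.
arXiv:2602.15186, 2026.

\end{thebibliography}

\end{document}
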